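# Lossy Distance-Shell Tomography on Paths: A Short Linear Proof of Two-Leg Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor inside a path counts targets by hop distance. Each relay survives independently with known probability $0<p<1$, and failed relays are silenced and bypassed. Rudolph proved that the mean and covariance of the report determine the two leg populations $a,b$ up to exchange. We give a proof of a few lines. The mean and covariance are invertible triangular linear transforms of $a+b$ and $aa^\top+bb^\top$, and these two sums determine the pair. The only probability computed is that an initial segment of a leg survives.

The same equations give Rudolph's reconstruction from the mean, the covariance diagonal and one column. For bounded integer counts they give his round bounds with smaller constants. They also characterize what two moments retain on a spider, and show that the covariance alone determines three binary legs of any length up to permutation.

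## 1 Introduction

Without failures, an interior path sensor sees only the sum $a+b$ of the populations on its two sides. Rudolph [1] introduced a model in which relays fail at random and the survivors close ranks. His main theorem [1, Theorem 5.4] states that, for each known $0<p<1$, two moments of the resulting report separate the sides.

We prove this theorem with a different choice of unknowns. The covariance is quadratic in the populations, but it is linear in the numbers $G_{ij}=a_ia_j+b_ib_j$. When these are treated as free unknowns, the equations are triangular and their pivots are visibly positive.

**Results.** Throughout, the leg length $n$ and the survival probability $0<p<1$ are known.

(i) *Two-leg recovery* (Theorem 3.1). The mean and covariance determine $\{a,b\}$ for all $a,b\in\mathbb N^n$. This is the full statement of [1, Theorem 5.4]. Its proof uses only the definitions in Section 2, and nothing that comes after it.

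(ii) *Quantitative forms* (Sections 3.2–3.4). The mean and at most $2n-1$ adaptively chosen covariance entries suffice. For counts at most $h$, rounding the same equations gives both the fixed-probability and the linear-storage round bounds of [1]. A coupling gives the lower bound. Hence the minimax round count at $p=2n/(2n+1)$ is $\Theta_h(n\log(1/\delta))$ for $n\ge2$, fixed $h\ge1$ and error probability $0<\delta\le1/4$.

(iii) *Spiders* (Proposition 4.1 and Corollary 4.2). With any number of legs, the mean and covariance carry exactly the sum of the leg words and the sum of their outer products. Three binary legs are determined up to permutation by the covariance.

**The linear mechanism.** The proof in [1], the only earlier one we know, inverts a quadratic map. It extends the one-leg covariance $Q$ to signed populations and isolates $Q(a-b)$. It then uses five identities for landing probabilities to evaluate three families of entries of $Q$ [1, Lemma 5.2]. Finally it locates the deepest nonzero coordinate of $a-b$, fixes its sign, divides by it, and solves a system chosen according to that depth [1, Proposition 5.3].

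Here one linear system, the same for every population, replaces those steps. No intermediate lemma is needed, and the coefficients other than the pivots are never evaluated. The argument also proves more: the covariance map is injective on all matrices $G$, whereas [1] treats outer products of a single vector. This is what gives (iii).

**Scope and prior work.** The model, the theorem and the statements in (ii), apart from constants, are due to Rudolph [1]. Our treatment of the mean is his, and is the usual mean-trace transform of De, O'Donnell and Servedio [2] and Nazarov and Peres [3]. The two observations in Section 2 also underlie his landing identities, and (4) is an entrywise form of his parallelogram identity.

Treating products as unknowns is the lifting device of phase retrieval [4]. The introduction of [1] points out this connection but does not invert the lifted map. For mixtures of deletion traces, Narayanan [5] likewise passes linearly from products of trace entries to power sums of the hidden strings, and then separates the strings algebraically.

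In the sampling analysis, the stepwise rounding, hop-dependent variance bound, two batches, geometric error sum, designed probability and hard pair all come from [1]. The one result imported without proof is Bernstein's inequality, used in Section 3.3. We do not treat the results of [1] on endpoint sensors, calibration or general trees.

## 2 Lossy reports and the landing matrix

Fix $n\ge1$ and $0<p<1$, and put $q=1-p$. Relay and hop indices lie in $\{1,\dots,n\}$.

**Definition 2.1** (Two-leg report [1]). Each of two legs has relays $1,\dots,n$, numbered outward from the sensor. Relay $i$ carries $a_i\in\mathbb N$ targets on the first leg and $b_i\in\mathbb N$ on the second. In a round, the relays survive independently with probability $p$. The report entry $R_k$ is the sum of the counts on the $k$th survivors of the two legs. A leg with fewer than $k$ survivors contributes zero.

Legs of unequal length are covered by appending empty relays, which does not alter the report.

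Let $L_{ki}$ be the indicator that relay $i$ is the $k$th survivor of the first leg, and define $L'_{ki}$ likewise for the second. These *landing matrices* are independent and identically distributed. The $k$th survivor cannot come before relay $k$, so

$$
R_k=\sum_{i\ge k}\bigl(L_{ki}\,a_i+L'_{ki}\,b_i\bigr). \tag{1}
$$

Moreover, $L_{kk}=1$ exactly when relays $1,\dots,k$ of the first leg all survive.

## 3 The interior sensor: a triangular system

### 3.1 Recovery up to exchange

**Theorem 3.1** (Two-leg recovery). *Let $0<p<1$ be known and $a,b\in\mathbb N^n$. The means $\mu_k=\mathbb ER_k$ and covariances $C_{kl}=\operatorname{Cov}(R_k,R_l)$ determine the unordered pair $\{a,b\}$. Hence so do the first and second moments of $R$, and so does its law.*

*Proof.* Put $c=a+b$ and $G_{ij}=a_ia_j+b_ib_j$. Since $L$ and $L'$ are independent with the same law, (1) gives

$$
\mu_k=\sum_{i\ge k}\mathbb E[L_{ki}]\,c_i, \tag{2}
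$$

$$
C_{kl}=\sum_{i\ge k,\ j\ge l}\operatorname{Cov}(L_{ki},L_{lj})\,G_{ij}. \tag{3}
$$

The coefficients are determined by $p$. The coefficients of $c_k$ in (2) and of $G_{kl}$ in (3) are the *pivots*

$$
\mathbb E L_{kk}=p^k>0,\qquad \operatorname{Cov}(L_{kk},L_{ll})=p^{\max(k,l)}-p^{k+l}>0 .
$$

Solving (2) in order of decreasing $k$, and (3) in order of decreasing $k+l$, therefore yields $c$ and $G$. For $d=a-b$,

$$
d_id_j=2G_{ij}-c_ic_j . \tag{4}
$$

So we know $dd^\top$, hence $d$ up to sign, hence $\{a,b\}=\{(c+d)/2,\,(c-d)/2\}$. $\square$

**Remark 3.2** (What the proof uses). The counts may be arbitrary real numbers. Failures within a leg may also be dependent and have unequal probabilities. It suffices that the two legs' failure patterns be independent with a common known law, under which the first $k$ relays all survive with probability $\pi_k\in(0,1)$ for each $k$. The pivots become $\pi_k$ and $\pi_l(1-\pi_k)$ for $k\le l$.

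The rest of the paper draws consequences from (2)–(4), with independent survival at rate $p$.

### 3.2 Which equations are needed?

Most of (3) can be skipped, because (4) gives $G_{ij}=c_ic_j/2$ whenever $d_i=0$ or $d_j=0$. This recovers [1, Proposition 5.5 and Corollary 5.9].

**Proposition 3.3** (Reconstruction from a diagonal and a column). *For $0<p<1$, the following procedure returns $\{a,b\}$. It reads the mean, the covariance diagonal and at most $n-1$ further entries of one column.*

1. *Solve (2) for $c_n,\dots,c_1$.*
2. *For $m=n,\dots,1$, solve the equation for $C_{mm}$ for $G_{mm}$, substituting $G_{ij}=c_ic_j/2$ whenever $\max(i,j)>m$. Stop at the first $m$ with $2G_{mm}\ne c_m^2$, and set $d_m=\sqrt{2G_{mm}-c_m^2}$ and $d_j=0$ for $j>m$. If there is no such $m$, set $d=0$ and skip step 3.*
3. *For $k=m-1,\dots,1$, solve the equation for $C_{km}$ for $G_{km}$ with the same substitution, and set $d_k=(2G_{km}-c_kc_m)/d_m$.*
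4. *Return $\{(c+d)/2,\,(c-d)/2\}$.*

*Proof.* Inductively, when step 2 reaches $m$, the legs agree beyond depth $m$. Then (4) justifies the substitution, which leaves $G_{mm}$ as the only unknown. It also shows that the procedure stops exactly when $a_m\ne b_m$.

In step 3, the terms left after substitution involve $G_{im}$ with $k\le i\le m$, and all but $G_{km}$ are already known. By (4), the resulting $d$ is $\pm(a-b)$. $\square$

Running the procedure requires the values of the coefficients. Put $P_i(k)=\binom{i-1}{k-1}p^kq^{i-k}$ for $1\le k\le i$, and $P_i(k)=0$ otherwise. Counting survivors up to relay $i$, and then from there to relay $j$, gives

$$
\mathbb EL_{ki}=P_i(k),\qquad
\mathbb E[L_{ki}L_{lj}]=
\begin{cases}
P_i(k)\,\mathbf 1_{i=j},&k=l,\\
P_i(k)\,P_{j-i}(l-k),&k<l.
\end{cases} \tag{5}
$$

### 3.3 Reconstruction from samples

The unknowns $c_k$ and $G_{kl}$ are integers, so rounding removes any data error smaller than half the pivot.

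We use Bernstein's inequality [6, Section 2.8] in the following form. If $\bar X$ is the average of $M$ independent copies of $X$, where $|X-\mathbb EX|\le B$ and $\operatorname{Var}X\le v$, then for $\epsilon>0$,

$$
\mathbb P\{|\bar X-\mathbb EX|\ge\epsilon\}\le2\exp\Bigl(-\frac{M\epsilon^2}{2v+2B\epsilon/3}\Bigr). \tag{6}
$$

**Theorem 3.4** (Round bounds with linear storage). *Let $0<p<1$ be known, let $h\ge1$ be an integer, and let $0<\delta<1$. Suppose the integer $M$ satisfies*

$$
M\ge\frac{40h^4}{p^{2n}q}\log\frac{6n}{\delta}
\qquad\text{or}\qquad
M\ge\frac{40h^4n}{p^{2n}(1-p^n)}\log\Bigl(1+\frac6\delta\Bigr). \tag{7}
$$

*There is an estimator using $4M$ independent rounds and $O(n)$ scalar accumulators that, for all $a,b\in\{0,\dots,h\}^n$, returns $\{a,b\}$ with probability at least $1-\delta$. For rational $p$, it runs in time polynomial in $M$, $n$, $\log(h+1)$ and the bit length of $p$.*

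*Proof. The estimator.* Form two batches, each of $M$ pairs $(R,\tilde R)$ of independent reports. The standard paired statistic

$$
Z_{kl}=\tfrac12(R_k-\tilde R_k)(R_l-\tilde R_l)
$$

has mean $C_{kl}$. Run steps 1 and 2 of Proposition 3.3 on the first-batch averages of $R_k$ and $Z_{kk}$. Run step 3 on the second-batch averages of $Z_{km}$. Round each solved value $c_k$ or $G_{kl}$ to the nearest integer before using it. If the square root is not a positive integer, or the output is inadmissible, return a fixed pair. Each batch needs $O(n)$ running sums, and (5) gives the time bound.

*Sufficient accuracy.* Put $s_k=1-p^k$ and $\epsilon_k=p^ns_k/2$. For $k\le l$, the pivots $p^k$ and $p^ls_k$ are at least $2\epsilon_k$. Let $m$ now denote the true deepest index with $a_m\ne b_m$, which is not random. Consider the first-batch averages of $R_k$ and $Z_{kk}$ for all $k$ and, if $a\ne b$, the second-batch averages of $Z_{km}$ for $k<m$. If each has error less than $\epsilon_k$, then by induction every rounding is exact and the output is correct.

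*Concentration.* The first leg's contribution to $R_k$ lies in $[0,h]$ and equals $a_k$ with probability at least $p^k$. Its variance is therefore at most $h^2s_k$. The same holds for the second leg, so $\operatorname{Var}R_k\le2h^2s_k$. Since $|R_l-\tilde R_l|\le2h$,

$$
\operatorname{Var}Z_{kl}\le h^2\,\mathbb E(R_k-\tilde R_k)^2\le4h^4s_k,\qquad |Z_{kl}|\le2h^2 .
$$

Thus (6) applies to both $R_k$ and $Z_{kl}$ with $v=4h^4s_k$ and $B=4h^2$, and then $2v+2B\epsilon_k/3\le10h^4s_k$. There are at most three averages for each $k$, so the failure probability is at most

$$
6\sum_{k=1}^n\exp\Bigl(-\frac{Mp^{2n}s_k}{40h^4}\Bigr).
$$

Under the first condition in (7), this is at most $\delta$ because $s_k\ge q$. Under the second, concavity of $x\mapsto1-p^x$ gives $s_k\ge(k/n)(1-p^n)$, so it is at most $6\sum_{k\ge1}(1+6/\delta)^{-k}=\delta$. $\square$

The two budgets imply those of [1, Proposition 5.6 and Theorem 5.14], which carry the constant $2000$. For the first comparison, use $\log(6n/\delta)\le2\log(4n^2/\delta)$.

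### 3.4 A coupling lower bound and the sharp order

The next statement is [1, Theorem 5.12]. A coupling replaces the table of report probabilities used there.

**Proposition 3.5** (Two-point bound). *Let $n\ge2$, $0<p<1$ and $0<\delta<1/2$. If a possibly randomized estimator recovers every pair of binary legs from $N$ rounds with probability at least $1-\delta$, then $(1-2p^2q)^N\le2\delta$.*

*Proof.* With $e_i$ the unit vectors, compare $(a,b)=(e_1+e_2,0)$ and $(a,b)=(e_2,e_1)$. Let $\xi_1,\xi_2,\eta$ be independent Bernoulli($p$) variables. The two reports have the laws of

$$
\xi_1e_1+\xi_2e_{1+\xi_1}\qquad\text{and}\qquad\eta e_1+\xi_2e_{1+\xi_1}.
$$

On the event $\xi_2=0$, replace $\eta$ by $\xi_1$ in the second expression. This preserves its law. The reports now differ only when $\xi_2=1$ and $\eta\ne\xi_1$, which has probability $2p^2q$.

Couple the rounds independently, and give the estimator the same internal randomness in both experiments. With probability $(1-2p^2q)^N$ it receives identical data, and then it errs in at least one of them. $\square$

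**Corollary 3.6** (Minimax order at the designed probability). *Let $n\ge2$, $h\ge1$, $0<\delta\le1/4$ and $p=2n/(2n+1)$. Let $N^*$ be the least fixed number of rounds from which some estimator recovers $\{a,b\}$ with probability at least $1-\delta$ for all $a,b\in\{0,\dots,h\}^n$. Then*

$$
n\log\frac1{2\delta}\le N^*\le4\bigl\lceil480h^4n\log(1+6/\delta)\bigr\rceil .
$$

*In particular, $N^*=\Theta_h(n\log(1/\delta))$ for fixed $h$.*

*Proof.* We have $1-2p^2q\ge1-2pq\ge p^2\ge e^{-1/n}$, so Proposition 3.5 gives the lower bound. Bernoulli's inequality gives $p^n\ge1/2$ and $p^{-n}\ge3/2$. Hence $p^{2n}(1-p^n)\ge1/12$, and Theorem 3.4 gives the upper bound. $\square$

## 4 Spiders: what two moments retain

On a *spider*, the sensor has $r$ legs carrying words $w_1,\dots,w_r\in\mathbb N^n$. The report sums their independent contributions, as in (1).

**Proposition 4.1** (Content of the mean and covariance). *Fix $0<p<1$. Two spider populations have the same mean report if and only if they have the same $c=\sum_sw_s$. They have the same covariance if and only if they have the same $G=\sum_sw_sw_s^\top$.*

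*Proof.* Means and covariances add over independent legs, so (2) and (3) hold with these $c$ and $G$. Both systems are invertible, as shown in the proof of Theorem 3.1. $\square$

Rudolph found by exact computation that means and covariances separate the binary populations on three legs of length $3$ or $4$ [1, Section 6.1]. This holds at every length, and the mean is not needed.

**Corollary 4.2** (Three binary legs). *For known $0<p<1$, the covariance determines $w_1,w_2,w_3\in\{0,1\}^n$ up to permutation.*

*Proof.* The covariance gives $G$, and $c_i=G_{ii}$. A depth with $c_i\in\{0,3\}$ is then known on all legs. At any other depth, one leg $\sigma(i)$ differs from the other two, and $c_i$ and $\sigma(i)$ determine all three entries.

Take two such depths $i,j$. If $c_i=c_j$, then $\sigma(i)=\sigma(j)$ exactly when $G_{ij}=c_i$. If $c_i\ne c_j$, then $\sigma(i)=\sigma(j)$ exactly when $G_{ij}=0$. So $G$ determines $\sigma$ up to renaming the legs. $\square$

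Neither restriction can be dropped. Three one-relay legs with counts $\{0,3,3\}$ or $\{1,1,4\}$ both give $c=6$ and $G=18$. The four-leg parity populations $\{000,011,101,110\}$ and $\{100,010,001,111\}$ of [1, Theorem 6.1] also have equal $c$ and $G$.

## 5 An open problem

Joint cumulants of higher order have triangular expansions like (3), but their pivots can vanish. For example, the third cumulant of $L_{kk}$ is zero when $p^k=1/2$. The argument therefore leaves open the following case of [1, Problem 9.4].

**Problem 5.1** (Three integer legs). For every known $0<p<1$ and every leg length, do the joint moments through order three determine three integer-valued legs up to permutation?
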